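# Worst-Case Updating of Strong Rank Revealing QR Factorizations, with an Application to Total Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An overdetermined system $AX\approx B$ can be made compatible by projecting it onto $k$ well chosen columns of $[A\ B]$. A rank revealing QR factorization supplies these columns, but one new or discarded observation can force the whole choice to be revised. We show that this need not cause a refactorization. Suppose that $[A\ B]$ has $N$ columns and keeps full column rank, and fix $f>1$. We give a deterministic algorithm which, after each row is appended or removed, returns a permutation and a triangular factor satisfying the Gu–Eisenstat singular value bounds with the factor $\sqrt{1+f^2k(N-k)}$. After preprocessing, every step costs $N^2(\log N)^{O(1)}$ operations in exact real arithmetic. No singular value gap is assumed, the cost does not depend on the condition number, and the user may change $k$ by one at each step. Under a compatibility condition, the QR-based total least squares solution follows with $O(N^2)$ further operations per right-hand side.

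## 1. Introduction

In adaptive signal processing the overdetermined system

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d},\tag{1.1}$$

changes whenever an observation arrives or leaves the data window, and it must be solved again before the next change. Put $C=[A\ B]$ and $N=n+d$. We assume that $C$ has full column rank, as noisy data with $m\ge N$ generally do. It may be arbitrarily ill conditioned. The singular values of $C$ are $\sigma_1\ge\dots\ge\sigma_N$, those of $A$ are $\sigma_i'$, and $\|\cdot\|$ is the 2-norm.

Fierro and Bunch [10] restore compatibility in (1.1) by means of a factorization

$$C\Pi=QR=[Q_1\ Q_2]\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad R_{11}\in\mathbb R^{k\times k},\tag{1.2}$$

where $\Pi$ is a permutation. They project $C$ onto the range of $Q_1$ and take the minimum norm solution $X_{QR}$ of the projected system. One of their reasons for seeking such a substitute for the SVD-based total least squares (TLS) solution $X_{SVD}$ is the need for efficient updating and downdating. Their analysis, however, concerns a fixed matrix.

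The quality of (1.2) is measured by

$$\rho^2=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\,\|R_{22}\|_F^2 .\tag{1.3}$$

An argument of Gu and Eisenstat [15] gives, for all $i\le k$ and $j\le N-k$,

$$\sigma_i(R_{11})\ge\frac{\sigma_i}{\sqrt{1+\rho^2}},\qquad \sigma_j(R_{22})\le\sigma_{k+j}\sqrt{1+\rho^2}.\tag{1.4}$$

Indeed, with $W=R_{11}^{-1}R_{12}$ and $a=\|R_{11}^{-1}\|\,\|R_{22}\|$,

$$R=\begin{bmatrix}R_{11}&0\\0&R_{22}/a\end{bmatrix}\begin{bmatrix}I&W\\0&aI\end{bmatrix},\qquad \begin{bmatrix}aR_{11}&0\\0&R_{22}\end{bmatrix}=R\begin{bmatrix}aI&-W\\0&I\end{bmatrix},$$

and both right-hand factors have norm at most $\sqrt{1+\rho^2}$. Following work of Chan [5] and Hong and Pan [16], Gu and Eisenstat showed that column exchanges achieve

$$\rho^2\le f^2k(N-k)\tag{1.5}$$

for any given $f>1$. A factorization satisfying (1.5) is a *strong rank revealing* QR factorization in their sense. No $f<1$ is possible in general, since $\rho^2=k(N-k)$ when $C$ has orthonormal columns.

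For a fixed permutation, $R$ can be updated or downdated in $O(N^2)$ operations [12]. The difficulty is the permutation. Bischof and Shroff [3] and Pan and Tang [18] adjust it by further pivoting, but a small change can start a long chain of exchanges. For example, take $N=2k$, $R_{11}=I$ and $R_{22}$ negligible. Let $R_{12}$ be tridiagonal with diagonals $(-b,f_0,b)$, where $b$ is small and $f-b^2/(2f)<f_0<f$. If the first entry is raised just above $f$, each Gu–Eisenstat exchange pushes the next diagonal entry above $f$, and $k$ exchanges follow.

Other decompositions avoid the permutation. Stewart [20] replaces it by an orthogonal matrix, and fast multipole methods modify the SVD to working precision in nearly quadratic time [14]. Recent dynamic algorithms maintain a low rank approximating subspace [21], or a column basis in the sense of exact rank [4]. None of these provides columns satisfying (1.4) with a polynomial factor. We know of no published method that does so with a worst-case cost per step of lower order than that of refactorization.

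Our objective is to maintain (1.5) itself at nearly the cost of an unpivoted update. Theorem 4 does this deterministically, for every sequence of full rank matrices obtained by appending and removing rows, in $N^2(\log N)^{O(1)}$ operations *at every step*. Since all entries of $R$ can change in one step, this is optimal up to the logarithmic factor. We count exact real operations, including square roots and logarithms, and we do not store $Q$. The power of $\log N$ is large, so this is a complexity result and we make no claim of practical speed.

The method keeps $O(\log N)$ oversized column sets. A set with $r$ spare columns survives $r/(\log N)^{O(1)}$ changes of the data, and the number of spare columns can be halved at a relative loss of only $O(1/\log N)$. Section 2 defines the quantities that measure this loss. Section 3 shows how to evaluate them at any scale, and Section 4 proves the halving bound. The algorithm is assembled in Section 5 and applied to TLS in Section 6.

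## 2. Tableaux and Shifted Projections

Throughout, $\log$ is the natural logarithm and

$$\varepsilon=1/\lceil c\log N\rceil,\qquad r_0=\varepsilon^{-5},\qquad p=r_0+2,\tag{2.1}$$

where $c$ is a sufficiently large constant depending only on $f$. Constants in $O(\cdot)$ are absolute, and $\tilde O(x)$ means $x\,\varepsilon^{-O(1)}$. The eigenvalues of a symmetric matrix $M$ are $\tau_1(M)\ge\tau_2(M)\ge\cdots$.

Let $S\subseteq\{1,\dots,N\}$ have complement $T$. The *tableau* of a positive definite matrix $M$ on $S$ is the triple

$$H=M_{SS}^{-1},\qquad W=HM_{ST},\qquad K=M_{TT}-M_{TS}W.$$

It determines $M$, because

$$y^TMy=\|H^{-1/2}(y_S+Wy_T)\|^2+y_T^TKy_T.\tag{2.2}$$

Let $G=C^TC$. If $M=G$ and $S$ indexes the first $k$ columns of $C\Pi$, then $\rho^2=\|W\|_F^2+\operatorname{tr}H\operatorname{tr}K$.

Moving one index into or out of $S$ is a Gauss–Jordan step on the tableau [13] and costs $O(N^2)$ operations. Adding $j$ to $S$ replaces $K$ by the Schur complement of $K_{jj}$, so it is a Cholesky step on $K$. Deleting $i$ from $S$ is a Cholesky step on $H$. It changes the traces by

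$$\Delta\operatorname{tr}H=-\frac{(H^2)_{ii}}{H_{ii}},\qquad \Delta\operatorname{tr}K=\frac{1+(WW^T)_{ii}}{H_{ii}}.\tag{2.3}$$

If $M\pm vv^T$ is positive definite, its tableau is

$$H\mp aa^T/\delta,\qquad W\pm ab^T/\delta,\qquad K\pm bb^T/\delta,\tag{2.4}$$

where $a=Hv_S$, $b=v_T-W^Tv_S$ and $\delta=1\pm v_S^Ta>0$.

The *series* of $(G,S)$ is the tableau of $G+zI$ on $S$, with entries expanded in powers of $z$ modulo $z^p$. Truncated series were used in dynamic matrix inversion by Sankowski [19]. The only divisors above are $H_{ii}$, $K_{jj}$ and $\delta$, and their constant terms are positive. Hence moving an index, or making a rank-one change that keeps $G$ positive definite, can be carried out exactly on the series in $\tilde O(N^2)$ operations.

Let $C_S$ consist of the columns $c_i$, $i\in S$. For a shift $\lambda>0$ put

$$D=CC^T,\qquad D_S=C_SC_S^T,\qquad L=(D_S+\lambda I)^{-1}.$$

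These matrices are used only in the analysis. The matrix $D_SL$ is a shifted version of the orthogonal projector onto the range of $C_S$. Define

$$\mu=\operatorname{tr}(D_SL),\qquad \nu=|S|-\mu,\qquad \Psi=\operatorname{tr}(DL).\tag{2.5}$$

Thus $\mu$ and $\nu$ are the effective rank and nullity of $C_S$, while $\Psi$ measures how well $C_S$ represents all of $C$. Clearly $\Psi\ge\mu$, with equality when $S$ contains every column. Both $\mu$ and $\Psi$ decrease as $\lambda$ increases.

If $(H,W,K)$ is the tableau of $G+\lambda I$, then $\lambda L=I-C_SHC_S^T$, and therefore

$$\nu=\lambda\operatorname{tr}H,\qquad \Psi=\mu+\frac{\operatorname{tr}K}{\lambda}-|T|,\qquad \frac{\operatorname{tr}K}{\lambda}\le\Psi+N.\tag{2.6}$$

Since $0\prec\lambda H\prec I$, (2.3) shows that adding an index raises $\mu$ by an amount in $[0,1]$. For the same reason, (2.4) shows that a rank-one change of $G$ alters $\mu$ by at most $1$.

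## 3. Pivoting and Change of Shift

The right shift depends on the data and can move by an arbitrary factor after a few steps. We cannot afford to factor $G+\lambda I$ again when this happens. In this section we recover its tableau from the series, at a cost proportional to the effective nullity.

The first lemma concerns Cholesky steps with chosen pivots. If the matrix is exhausted, the process stops. The trace argument in part (a) is a deterministic form of the one used for randomly pivoted Cholesky in [6].

**Lemma 1.** *Let $M$ be positive definite of order at most $N$, let $h\ge1$ be an integer, and suppose $\sum_{i>h}\tau_i(M)\le b$ with $b>0$. Put $q=\lceil\log_2 2N\rceil$.*

*(a) For $0<\delta\le1$, $O(h\delta^{-2}\log N)$ Cholesky steps leave a matrix $M'$ with $\operatorname{tr}M'\le(1+\delta)b$.*

*(b) $O(h\log^2N)$ Cholesky steps leave a matrix $M'$ with $\operatorname{tr}(M')^q\le(b/2h)^q$.*

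*The pivots do not depend on $b$. They are determined by the diagonals of the current matrix, its square and, in (b), its $(q+1)$st power.*

**Proof:** Begin with $2h$ steps that pivot on the largest diagonal entry. We may assume that these do not exhaust $M$, so $h<N$. The pivots satisfy $\pi_1\ge\pi_2\ge\cdots$. After $i-1$ steps a semidefinite matrix of rank $i-1$ has been subtracted, so $\pi_i\ge\tau_i(M)/N$. Also $\pi_1\cdots\pi_j$ is a principal minor, so it is at most $\tau_1(M)\cdots\tau_j(M)$. For any number of such steps we thus have

$$\tau_j(M)/N\le\pi_j\le N^{j-1}\tau_j(M).\tag{3.1}$$

The same two facts give $\pi_{2h}^h\le\pi_{h+1}\cdots\pi_{2h}\le N^hb^h$. The remaining trace is therefore at most $N^2b$.

From now on $M$ denotes the current matrix. It still satisfies $\sum_{i>h}\tau_i(M)\le b$. A step with pivot $i$ gives $M^{1/2}PM^{1/2}$, where $P=I-yy^T$ and $y=M^{1/2}e_i/\sqrt{M_{ii}}$. For an integer $l\ge1$, Jensen's inequality gives $\operatorname{tr}(PMP)^l\le\operatorname{tr}(PM^lP)$. So the step lowers $\operatorname{tr}M^l$ by at least $(M^{l+1})_{ii}/M_{ii}$. Choosing $i$ to maximize this ratio gives a decrease of at least

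$$\operatorname{tr}M^{l+1}/\operatorname{tr}M.\tag{3.2}$$

For (a), take $l=1$. While $\operatorname{tr}M>(1+\delta)b$, the $h$ largest eigenvalues sum to at least $\frac12\delta\operatorname{tr}M$. By (3.2) and the Cauchy–Schwarz inequality, each step multiplies the trace by at most $1-\delta^2/(4h)$. This proves (a).

For (b), scale so that $b=h$ and apply (a) with $\delta=1$. Then $\operatorname{tr}M\le2h$ and $\operatorname{tr}M^q\le(2h)^q$. Continue with $l=q$. While $\operatorname{tr}M^q>2^{-q}\ge2N4^{-q}$, the eigenvalues that are at least $1/4$ contribute half of $\operatorname{tr}M^q$ or more. Hence $\operatorname{tr}M^{q+1}\ge\frac18\operatorname{tr}M^q$, and each step multiplies $\operatorname{tr}M^q$ by at most $1-1/(16h)$. So $\lceil16hq\log4h\rceil$ steps suffice. $\square$

**Lemma 2.** *Let the series of $(G,S)$ be given, let $r$ be an integer with $r_0\le r\le N$, and put $\xi=N^{-10}$. Each of the following can be done in $\tilde O(rN^2)$ operations.*

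*(a) Given $\lambda>0$, either certify that $\nu>4r$, or compute the tableau on $S$ of a matrix $\tilde M$ with*

$$(1-\xi)(G+\lambda I)\preceq\tilde M\preceq(1+\xi)(G+\lambda I).\tag{3.3}$$

*(b) Given an integer $j$ with $1\le j\le\min(|S|,3r)$, find a shift at which $|\nu-j|\le2$.*

**Proof:** (a) We have $\nu=\sum y_i/(1+y_i)$, where the $y_i$ are the eigenvalues of $\lambda G_{SS}^{-1}$. If $\nu\le4r$, then at most $8r$ of them exceed $1$ and the others sum to at most $8r$. In that case Lemma 1(b) applies to $G_{SS}^{-1}$ with $h=8r$ and $b=8r/\lambda$.

Perform its steps as deletions on a copy of the series. The required powers are available, since up to sign they are the coefficients of $H(z)$. We reach a set $S_0\subseteq S$, with $|S\setminus S_0|=\tilde O(r)$, on which $G$ has a tableau $(H_0,W_0,K_0)$. Put $Y=\lambda H_0$. If $\operatorname{tr}Y^q>2^{-q}$, then $\nu>4r$ and we stop. Otherwise $\|Y\|\le1/2$.

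The tableau of $G+\lambda I$ on $S_0$ is

$$H=H_0(I+Y)^{-1},\quad W=(I+Y)^{-1}W_0,\quad K=K_0+\lambda I+\lambda W_0^T(I+Y)^{-1}W_0.$$

Evaluate the series at $z=\lambda$ to obtain $(\tilde H,\tilde W,\tilde K)$. This multiplies $(I+Y)^{-1}$ by $I-(-Y)^p$ in the first two formulas and by $I-(-Y)^{p-1}$ in the third. Consequently

$$\pm(\tilde H-H)\preceq2^{-p}H,\qquad \pm(\tilde K-K)\preceq2^{1-p}K,$$

$$(\tilde W-W)^TH^{-1}(\tilde W-W)=\lambda W_0^TY^{2p-1}(I+Y)^{-1}W_0\preceq2^{1-2p}K.$$

Define $\tilde M$ from $(\tilde H,\tilde W,\tilde K)$ by (2.2). Its quadratic form agrees with that of $G+\lambda I$ to relative error $O(2^{-p})$, which is below $\xi$. Finally, add the indices of $S\setminus S_0$ to this numerical tableau.

Inverses and Schur complements are monotone in the semidefinite order. Hence (3.3) implies that, *on every index set*, the tableau of $\tilde M$ gives $\operatorname{tr}H$ and $\operatorname{tr}K$ to relative error $2\xi$.

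(b) Compute the $j$th pivot $\pi_j$ of $G_{SS}^{-1}$ under largest-diagonal pivoting. By (3.1), $\nu\le j$ at $\lambda_-=1/(N^2\pi_j)$, and $\nu\ge j-1$ at $\lambda_+=N^j/\pi_j$.

Bisect $[\lambda_-,\lambda_+]$ at geometric means, using (a). Replace $\lambda_+$ if (a) certifies $\nu>4r$ or gives a computed value of $\nu$ that is at least $j$. Otherwise replace $\lambda_-$. This preserves $\nu(\lambda_-)\le j+1$ and $\nu(\lambda_+)\ge j-1$. After $O(\log N)$ bisections, $\log(\lambda_+/\lambda_-)\le1/N$. Since $0\le d\nu/d\log\lambda\le N$, the shift $\lambda_-$ is then acceptable. $\square$

## 4. Bounds for Column Deletion

If $S$ contains every column and $\mu=k$, then $\nu\Psi=k(N-k)$, the quantity in (1.5). We show that columns can be deleted while $\mu$ stays nearly fixed and $\nu\Psi$ barely grows. The averaging weights are those of regularized volume sampling [8], and the moving shift is in the spirit of the barrier method [2]. The point is that deleting columns and lowering the shift have opposite first order effects on both quantities.

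Fix $S$ and $\lambda$, and put

$$\omega_i=1-c_i^TLc_i=\lambda H_{ii},\qquad u=\lambda\operatorname{tr}(DL^2),\qquad g=\lambda\operatorname{tr}(D_SL^2)=\nu-\lambda^2\operatorname{tr}H^2 .$$

Then $\sum_{i\in S}\omega_i=\nu$ and $0\le g\le\nu$. Let $\Delta_i$ denote the change caused by deleting $i$. The Sherman–Morrison formula gives $\Delta_i\Psi=c_i^TLDLc_i/\omega_i$. Together with (2.3), this yields

$$\sum_i\omega_i\Delta_i\Psi=\Psi-u,\qquad \sum_i\omega_i\Delta_i\nu=g-\nu,\qquad \sum_i\omega_i\Delta_i\mu=-g.\tag{4.1}$$

Let $\Delta_*$ denote the change caused by replacing $\lambda$ with $\lambda/(1+\eta)$. In an eigenbasis of $D_S$ one checks that $\eta\lambda L^2/(1+\eta)\preceq\Delta_*L\preceq\eta\lambda L^2$. Hence

$$\Delta_*\Psi\le\eta u,\qquad \eta g-\eta^2\nu\le\Delta_*\mu=-\Delta_*\nu\le\eta g.\tag{4.2}$$

These relations lead to the following result.

**Theorem 1.** *Let $r$ be an integer with $r_0\le r\le N$. Let the series of $(G,S)$ and a shift be given, with*

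$$r<|S|-k\le3r,\qquad |\mu-k-\varepsilon r|\le2,\qquad \nu\Psi\le N^3 .$$

*In $\tilde O(rN^2)$ operations one can find a subset of $S$ of size $k+r$, its series, and a shift, for which*

$$|\mu'-k-\varepsilon r|\le\varepsilon r/8,\qquad \nu'\Psi'\le e^{11\varepsilon}\nu\Psi .\tag{4.3}$$

**Proof:** Put $w=\varepsilon^2r$ and $\eta=\varepsilon^6$. Define

$$x=\frac{\mu-k-\varepsilon r}{w},\qquad F=\log(\nu\Psi)+x^2,\qquad \Omega=\frac g\nu-\frac u\Psi-\frac{2xg}{w}.$$

Using $\log(1+y)\le y$ and $|\Delta_i\mu|\le1$, we obtain from (4.1) and (4.2)

$$\sum_i\frac{\omega_i}{\nu}\Delta_iF\le\frac\Omega\nu+\frac1{w^2},\qquad \Delta_*F\le-\eta\Omega+\eta^2\Big(1+\frac{2|x|\nu}{w}+\frac{\nu^2}{w^2}\Big).\tag{4.4}$$

Suppose for the moment that $|S|>k+r$ and

$$|x|\le1/(8\varepsilon),\tag{4.5}$$

as is true initially. Then $r/2\le\nu\le3r$ and $w^{-2}\le\varepsilon/r$, and the last parenthesis in (4.4) is at most $10\varepsilon^{-4}$. There are two cases:

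- If $\Omega\le\varepsilon$, some deletion has $\Delta_iF\le3\varepsilon/r$.
- If $\Omega>\varepsilon$, then $\Delta_*F\le-\varepsilon^7/2$.

Any single move changes $\mu$ by at most $\max(1,3\eta r)\le\varepsilon r/8$. After it we therefore still have $\nu\ge r/2$ and $\Psi\ge\mu\ge1$.

Obtain a numerical tableau from Lemma 2(a). By (2.3) and (2.6), it gives all the $\Delta_iF$ in $O(N^2)$ operations. The errors in $\mu$, $\nu$ and $x$, and the relative error in $\Psi$, are $O(N\xi)$. Each $\Delta_iF$ thus has error $O(N^2\xi)$, which is less than $\varepsilon/r$.

The procedure is as follows. If some computed $\Delta_iF$ is at most $4\varepsilon/r$, delete that index from the series and from the numerical tableau. Otherwise divide the shift by $1+\eta$ and call Lemma 2(a) again. Stop when $|S|=k+r$.

A deletion raises $F$ by at most $5\varepsilon/r$, and there are at most $2r$ deletions. The shift is lowered only if $\Omega>\varepsilon$, and then $F$ falls by at least $\varepsilon^7/2$. The initial value of $x^2$ is at most $4/w^2\le\varepsilon$. So after every move

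$$F\le\log(\nu\Psi)_{\rm initial}+11\varepsilon\le4\log N.\tag{4.6}$$

Since $\nu\Psi\ge1$ after the move, $x^2\le F\le4\log N$. This restores (4.5), which therefore holds throughout. Now (4.3) follows from (4.5) and (4.6).

Finally, $F\ge0$, so the shift is lowered $O(\varepsilon^{-7}\log N)$ times. Each time costs $\tilde O(rN^2)$, and each deletion costs $\tilde O(N^2)$. $\square$

When at most $r_0$ spare columns remain, the series contains enough information to remove them by exact averaging. This is the method of conditional expectations for volume sampling; compare [1] and [9].

**Theorem 2.** *Let the series of $(G,S)$ be given, with $0\le s=|S|-k\le r_0$. In $\tilde O(N^2)$ operations one can find $k$ indices of $S$ for which the following hold.*

*(a) If $S$ contains every column, then $\rho^2\le k(N-k)$.*

*(b) If $\mu\ge k+2$ for $S$ at some shift, then $\rho^2\le(s+1)\Psi$ at that shift.*

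**Proof:** Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues. By the Cauchy–Binet formula,

$$e(S):=e_k(D_S)=\sum_{U\subseteq S,\ |U|=k}\det G_{UU},$$

$$e'(S):=\frac{d}{dy}e_k(D_S+yD)\Big|_{y=0}=\sum_{V\subseteq S,\ |V|=k-1}\ \sum_{j\notin V}\det G_{V\cup j,\,V\cup j}.$$

Put $\Lambda=e'/e$. For $s\ge1$, counting terms gives

$$\sum_{i\in S}e(S\setminus i)=s\,e(S),\qquad \sum_{i\in S}e'(S\setminus i)=(s+1)\,e'(S).$$

The best deletion therefore multiplies $\Lambda$ by at most $(s+1)/s$. Repeating it gives a set $U$ of size $k$ with $\Lambda(U)\le(s+1)\Lambda(S)$.

Exchanging $i\in U$ for $j\notin U$ multiplies $\det G_{UU}$ by $W_{ij}^2+H_{ii}K_{jj}$, where the tableau is that of $G$ on $U$. Hence $\Lambda(U)=k+\rho^2$. If $S$ contains every column, then $\Lambda(S)=k$, and (a) follows.

For (b) it suffices to show that $\Lambda(S)\le\Psi$. Let $a=(a_1,\dots,a_m)$ list the eigenvalues of $D_S$, and let $a^{(i)}$ omit $a_i$. Consider independent Bernoulli variables with means $a_j/(a_j+\lambda)$, $j\ne i$. Their sum equals $l$ with probability proportional to $e_l(a^{(i)})\lambda^{-l}$, and its mean is at least $\mu-1\ge k+1$.

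By Darroch's theorem [7], such a distribution is unimodal and its modes lie within $1$ of its mean. Thus $e_k(a^{(i)})\ge\lambda e_{k-1}(a^{(i)})$, and

$$\frac{e_{k-1}(a^{(i)})}{e_k(a)}=\frac{e_{k-1}(a^{(i)})}{e_k(a^{(i)})+a_ie_{k-1}(a^{(i)})}\le\frac1{a_i+\lambda}.$$

Multiply by the $i$th diagonal entry of $D$ in the eigenbasis of $D_S$ and sum over $i$. The result is $\Lambda(S)\le\Psi$.

It remains to compute $\Lambda$. Let $Z(z)=\det(G_{SS}+zI)$, and write $[z^l]$ for the coefficient of $z^l$. Differentiating $\det(D_S+yD+zI)$ at $y=0$ gives

$$\Lambda(S)=\frac{[z^{s+1}]\ Z(z)\,z\Psi(z)}{[z^s]\ Z(z)}.$$

By (2.6), the traces of $H(z)$ and $K(z)$ determine the power series $z\Psi(z)$. They also determine $Z$ up to a constant factor, since $Z'/Z=\operatorname{tr}H(z)$. As $p\ge s+2$, the truncated series suffice. By (2.3), all the values $\Lambda(S\setminus i)$ are found in $\tilde O(N^2)$ operations, and there are at most $r_0$ deletions. $\square$

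## 5. Updating and Downdating the QR Factorization

Let $G_t=G_{t-1}\pm v_tv_t^T$ be positive definite for all $t$. Let $1\le k_t\le N-1$ and $|k_t-k_{t-1}|\le1$. Put $r_\ell=2^\ell r_0$, and let $J$ be the least nonnegative integer with $r_J\ge N$. Define

$$\Gamma(k)=(N-k)\max(k,N/2),\qquad \beta_\ell=(1+c_1\varepsilon)^{J-\ell},$$

where $c_1$ is an absolute constant fixed in the proof of Theorem 3. Since $J\le\log_2N$, we can choose $c$ in (2.1) so that

$$(1+1/r_0)\,\beta_0\le\min(f^2,2).\tag{5.1}$$

**Definition.** A *record of level $\ell$ for time $t$* consists of a set $S$ and the series of $(G_t,S)$. If $N-k_t\le r_\ell$, then $S$ contains every column and the record is called *full*. Otherwise the record also contains a shift at which

$$|S|=k_t+r_\ell,\qquad \mu\ge k_t+\tfrac78\varepsilon r_\ell,\qquad r_\ell\Psi\le\beta_\ell\,\Gamma(k_t).\tag{5.2}$$

Each record is built from a slightly older record of the level above. Losses therefore accumulate over the $J$ levels, but never over time.

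**Algorithm REBUILD.** Construction of a record of level $\ell<J$ for time $t$. Put $r=r_\ell$, $k=k_t$ and $h=3\cdot2^\ell$. The input is a record of level $\ell+1$ for a time $t'$ with $0\le t-t'\le h$.

*Step 1.* Copy the input and apply the changes from $G_{t'}$ to $G_t$ to its series. IF $N-k\le r$, STOP.

*Step 2.* IF the input was not full, compute a numerical tableau at its shift by Lemma 2(a). Apply Lemma 1(a) to the block $\tilde K$, with this $h$ and $\delta=\varepsilon$, and add the pivots to $S$.

*Step 3.* Use Lemma 2(b), with $j=|S|-k-\varepsilon r$, to find a shift at which $|\mu-k-\varepsilon r|\le2$.

*Step 4.* Reduce $S$ to $k+r$ columns by Theorem 1.

END OF REBUILD

**Theorem 3.** *Algorithm REBUILD produces a record of level $\ell$ for time $t$ in $\tilde O(2^\ell N^2)$ operations.*

**Proof:** Put $k'=k_{t'}$, so that $|k-k'|\le h=3\varepsilon^5r$. If $N-k\le r$, then $N-k'\le2r$. The input is then full and Step 1 is all that is needed. Assume now that $N-k>r$. Then

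$$rN\le2\Gamma(k),\qquad \Gamma(k')\le(1+O(\varepsilon))\,\Gamma(k).\tag{5.3}$$

We claim that after Step 3

$$r<|S|-k\le3r,\qquad \nu\Psi\le(1+O(\varepsilon))\,\beta_{\ell+1}\Gamma(k).\tag{5.4}$$

If the input is full, then $r<|S|-k\le2r+h$. Moreover $\nu\le N-k$ and $\Psi=\mu\le k+2\varepsilon r$, which gives (5.4).

Suppose the input is not full. Let $\lambda$ be its shift, and let $\Psi_0$ and $K_0$ be its quantities at that shift. After Step 1 we have $\nu\le2r+h$, so Lemma 2(a) returns a tableau. By (2.4), the new block $K$ is bounded above by $K_0$ plus a semidefinite matrix of rank at most $h$. Hence, however large the new rows may be,

$$\sum_{i>h}\tau_i(\tilde K)\le(1+\xi)\operatorname{tr}K_0 .$$

Step 2 adds $O(h\varepsilon^{-2}\log N)=O(\varepsilon^2r)$ indices, hence at most $\varepsilon r$. By Lemma 1(a) and (3.3), it leaves $\operatorname{tr}K\le(1+2\varepsilon)\operatorname{tr}K_0$.

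During Steps 1 and 2, $\mu$ rises by at most $h+\varepsilon r$ and falls by at most $h$, while $|T|$ falls by at most $\varepsilon r$. At the old shift, (2.6) and (5.2) therefore give

$$\Psi\le(1+2\varepsilon)\Psi_0+5\varepsilon N,\qquad \mu\ge k+\tfrac74\varepsilon r-2h>k+\varepsilon r+2.$$

The second inequality shows that Step 3 raises the shift, which can only lower $\Psi$. We also have $r<|S|-k\le2r(1+\varepsilon)$, and after Step 3 we have $\nu\le|S|-k$. Since $2r\Psi_0\le\beta_{\ell+1}\Gamma(k')$, (5.3) gives (5.4).

By (5.1) and (5.4), the hypotheses of Theorem 1 hold. Its output has $\mu\ge k+\frac78\varepsilon r$ and $\nu\ge(1-\frac98\varepsilon)r$. Hence

$$r\Psi\le(1+O(\varepsilon))\,\beta_{\ell+1}\Gamma(k).$$

Taking $c_1$ to be this last implied constant proves (5.2). Every step costs $\tilde O(rN^2)=\tilde O(2^\ell N^2)$ operations. $\square$

We now spread these constructions over time, using the background rebuilding technique of Overmars and van Leeuwen [17]. This gives the main result.

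**Theorem 4.** *Fix $f>1$. Let $C_0,C_1,\dots$ be matrices with $N$ columns and full column rank such that*

$$C_t^TC_t=\gamma_t\,C_{t-1}^TC_{t-1}\pm v_tv_t^T,\qquad \gamma_t>0 .$$

*Let $1\le k_t\le N-1$ and $|k_t-k_{t-1}|\le1$. The quantities $\gamma_t$, $v_t$, $k_t$ and the sign are revealed at step $t$ and may depend on all earlier outputs.*

*There is a deterministic algorithm which, at every step $t$, returns the factors $\Pi$ and $R$ of a factorization (1.2) of $C_t$ with $k=k_t$ and*

$$\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\|R_{22}\|_F^2\le f^2k(N-k).$$

*In particular, (1.4) holds with the factor $\sqrt{1+f^2k(N-k)}$. In exact real arithmetic, preprocessing $C_0^TC_0$ takes $\tilde O(N^3)$ operations. Each later step takes $\tilde O(N^2)$ operations in the worst case, and $\tilde O(N^2)$ numbers are stored.*

**Proof:** Scaling $C_t$ does not change $\rho$. We may therefore work with $G_t=C_t^TC_t/(\gamma_1\cdots\gamma_t)$, rescaling $v_t$ on input and $R$ on output.

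*The schedule.* In preprocessing, compute the full record for time $0$ by $N$ Gauss–Jordan steps. Compute the other records for time $0$ by REBUILD. Afterwards keep the series of the full set current by (2.4), and copy it at every multiple of $2^J$. These copies are the records of level $J$.

Let $\ell<J$ and let $t$ be a positive multiple of $2^\ell$. Let $t'$ be the largest multiple of $2^{\ell+1}$ not exceeding $\max(0,t-2^{\ell+1})$. Then $t-t'\le3\cdot2^\ell$. Run REBUILD on the record of level $\ell+1$ for time $t'$, and divide the work equally among the steps $t,\dots,t+2^\ell-1$. The input is ready: either $t'=0$, or it was completed by step $t'+2^{\ell+1}-1<t$.

By Theorem 3, each level costs $\tilde O(N^2)$ per step. Only $O(1)$ records per level and the last $O(N)$ changes need to be kept.

*The output.* The record of level $0$ for time $t$ is completed during step $t$. Apply Theorem 2 to a copy of it. If it is full, then $\rho^2\le k(N-k)$. Otherwise $\mu\ge k+\frac78\varepsilon r_0\ge k+2$, and (5.1) and (5.2) give

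$$\rho^2\le(r_0+1)\Psi\le f^2\,\Gamma(k).$$

This is the required bound when $k\ge N/2$.

For smaller $k$, run a second copy of the algorithm on $G_t^{-1}$ with ranks $N-k_t$. By the Sherman–Morrison formula, these matrices also change by signed rank-one terms, computable in $O(N^2)$ operations. If $G$ has tableau $(H,W,K)$ on $S$, then $G^{-1}$ has tableau $(K,-W^T,H)$ on the complement of $S$. Both give the same $\rho$. When $k<N/2$ we therefore return the complement of the set chosen by the second copy.

*The triangular factor.* Let every record also carry the Cholesky factor of $G_t$, permuted so that $S$ comes first. In the second copy the complement of $S$ comes first. A rank-one change, or the move of one column across the partition, costs $O(N^2)$ operations on this factor [12]. It is performed alongside the same operation on the series, so the operation count is unchanged. After the deletions of Theorem 2, this factor is $R$. $\square$

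The factors $\gamma_t$ allow exponential forgetting, and $v_t=0$ allows a change of $k$ alone. If the data can be exactly rank deficient, the theorem applies after the rows of $\delta I$ are appended to $C_0$. The bounds then concern the augmented matrices, and the operation count does not depend on $\delta>0$.

## 6. Tracking the TLS-QR Solution

We return to (1.1). The solution $X_{SVD}$ is the minimum norm solution after projection onto the first $k$ left singular vectors of $C$. We use the compatibility criterion of [10, Theorem 1]: if $P$ is an orthogonal projector of rank $k$ and $\|(I-P)A\|<\sigma_k'$, then $PAX=PB$ has a solution.

The error bound below is of the type obtained in [10], with the quadratic dependence on the gap known from two-sided decompositions [11]. What is new is that it is guaranteed at every step at nearly quadratic cost.

**Corollary 1.** *Under the assumptions of Theorem 4, put $\phi=\sqrt{1+f^2k(N-k)}$. At any step at which $k\le n$ and $\phi\,\sigma_{k+1}<\sigma_k'$, both $X_{QR}$ and $X_{SVD}$ exist. Moreover $X_{QR}$ can be computed in $O(N^2d)$ further operations, and*

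$$\|X_{QR}-X_{SVD}\|\le2\phi^2\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^2\sqrt{1+\|X_{QR}\|^2}\,\sqrt{1+\|X_{SVD}\|^2}.\tag{6.1}$$

**Proof:** The two corrections to $C$ have norms $\|R_{22}\|\le\phi\sigma_{k+1}$ and $\sigma_{k+1}$, so both projected systems are compatible. Let $P_1$ and $P_2$ be the orthogonal projectors onto the nullspaces of the two projected matrices, and let $E=[0\ I_d]^T$. The minimum norm solutions are given by

$$Z_i=\begin{bmatrix}-X_i\\ I_d\end{bmatrix}=P_iE(E^TP_iE)^{-1}.\tag{6.2}$$

Number them so that $\|Z_1\|\le\|Z_2\|$. The matrix $P_0=(I-Z_2E^T)P_2$ is an orthogonal projector with $P_0P_2E=0$. Also $\|I-Z_2E^T\|=\|Z_2\|$ and $(E^TP_1E)^{-1}=Z_1^TZ_1$. Therefore

$$Z_1-Z_2=(I-Z_2E^T)Z_1=(I-Z_2E^T)(P_1-P_2)Z_1+P_0(P_1-P_2)EZ_1^TZ_1,$$

and $\|X_1-X_2\|\le2\|P_1-P_2\|\,\|Z_1\|\,\|Z_2\|$.

Let $Y$ be an orthonormal basis of the nullspace of $Q_1^TC$, and let $V_1$ contain the first $k$ right singular vectors of $C$. Then $GY=C^TQ_2Q_2^TCY$, so

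$$\|P_1-P_2\|=\|V_1^TY\|\le\|GY\|/\sigma_k^2\le\|R_{22}\|^2/\sigma_k^2 .$$

This proves (6.1).

For the computation, let $S$ be the returned set and let $G_S$ consist of the corresponding columns of $G$. The projector onto the nullspace of $Q_1^TC$ is

$$I-G_S\big((G^2)_{SS}\big)^{-1}G_S^T .$$

A change of $G$ by $\pm vv^T$ changes $G^2$ by a matrix of the form $yv^T+vy^T$. This is one rank-one update followed by one downdate. So the records can carry the tableau of $G^2$ in the same way as the Cholesky factor. Applying the projector to $E$ and using (6.2) then costs $O(N^2d)$ operations. $\square$

## 7. Conclusions

For data of full column rank, a strong rank revealing QR factorization can be updated and downdated in nearly quadratic worst-case arithmetic cost. Its singular value bounds are the same as those of the Gu–Eisenstat algorithm for a fixed matrix, for every fixed $f>1$. The proof rests on the product $\nu\Psi$, which is almost conserved when column deletions are balanced against reductions of the shift. The TLS-QR method of [10] thus has the updating capability that motivated it, with a guarantee at every step.

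The result has three limitations. It bounds the entries of $R_{11}^{-1}R_{12}$ by $f$ in root mean square, whereas the static algorithm bounds each entry. It bounds the work per step, but consecutive permutations may still differ in many positions. Finally, rounding errors are not analyzed. A numerically stable version with a small logarithmic overhead remains to be found.
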